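# A SHORT PROOF OF GLOBAL ERROR BOUNDS FOR $p$-STRONGLY MONOTONE VARIATIONAL–HEMIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tam, Cuong, Hien and Hieu proved that two regularized functions, of the Fukushima and Moreau–Yosida types, are gap functions and give global error bounds for a class of elliptic variational–hemivariational inequalities. We deduce these four results from a single growth estimate. We keep their assumption of strong monotonicity of order $p>1$ and their smallness condition on the data, but need no restriction on the regularization parameter. The constants are at least as good as theirs and, under the assumptions used here, optimal for $p\ge2$. We also include a short proof that a solution exists.

**Keywords:** variational–hemivariational inequality, regularized gap function, global error bound, monotone bifunction.

**AMS Subject Classification:** 47J20; 49J40; 90C33

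## 1. Introduction

A gap function is a nonnegative function whose zeros are the solutions of a given problem. An error bound adds quantitative information: a small gap forces a small distance to the solution. For variational inequalities, gap functions go back to Auslender [2], and their regularization is due to Fukushima [6]. Yamashita and Fukushima [14] studied a further regularization of the Moreau–Yosida type and derived global error bounds. Mastroeni [10] carried gap functions and error bounds over to equilibrium problems; see [1] for a recent treatment.

Variational–hemivariational inequalities contain both a convex term and Clarke directional derivatives of nonconvex potentials. Error bounds for them were obtained by Hung et al. [9] and by Tam and Chen [12], and well-posedness under strong monotonicity of order $p$ by Han and Nashed [7]. Tam, Cuong, Hien and Hieu [13] then established error bounds of order $p$. Their development has five stages:

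- an existence theorem, stated as a modification of a result in [7];
- a limiting argument showing that the Fukushima function is a gap function;
- a lower semicontinuity lemma for that function;
- a minimizing sequence argument for the Moreau–Yosida function;
- the two error bounds, for sufficiently small values of the regularization parameter.

In this paper we reverse the order. Under the assumptions of Section 2, which include the smallness condition of [13] on the data, we show in a few lines that both functions grow at least like a positive multiple of $\|u-u^*\|^p$, where $u^*$ is the solution. This holds for *every* choice of the parameters. The error bounds and the gap properties are then two readings of the same estimate, and the three middle stages disappear. The first stage is replaced by a direct proof.

The tools are classical. The bifunction viewpoint is that of Blum and Oettli [3] and Mastroeni [10]. Testing at the solution, and bounding the Moreau–Yosida function from both sides, come from the case $p=2$ in [14]. We recall the device of moving the test point along a segment from the literature on classical variational inequalities (see e.g. Huang and Ng [8]) and claim no priority for it. The contribution is the shorter route to the results of [13], with weaker hypotheses and sharp constants.

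The paper is arranged as follows. Section 2 states the problem and proves that it is uniquely solvable. Section 3 contains the growth estimate and the gap properties. Section 4 gives the error bounds and their optimality, and Section 5 concludes.

## 2. Preliminaries

All spaces are real. For a locally Lipschitz function $H$ on a Banach space, the Clarke directional derivative is
$$H^0(w;d)=\limsup_{w'\to w,\ s\to0^+}\frac{H(w'+sd)-H(w')}{s}.$$
We use two textbook facts [5, Proposition 2.1.1]: $H^0(w;\cdot)$ is finite, sublinear and continuous, and $H^0$ is upper semicontinuous in $(w,d)$.

Let $V$ be a reflexive Banach space with norm $\|\cdot\|$, and let $V_G,V_{H_1},\dots,V_{H_k}$ be Banach spaces. Fix $p>1$, $\varphi\in V^*$, $a_1,\dots,a_k>0$, and bounded linear operators $\Phi\colon V\to V_G$ and $\Psi_i\colon V\to V_{H_i}$. The following assumptions are in force throughout.

**A(C):** $C\subset V$ is nonempty, closed and convex, and $C_G\subset V_G$ is a convex set containing $\Phi(C)$.

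**A(F):** $F\colon V\to V^*$ is continuous and, for some $m_F>0$,
$$\langle F(u)-F(v),u-v\rangle\ge m_F\|u-v\|^p\qquad(u,v\in C).$$

**A(G):** $G\colon C_G\times C_G\to\mathbb R$ is convex and continuous in its second variable. For some $m_G\ge0$ and all $x_1,x_2,y_1,y_2\in C_G$,
$$G(x_1,y_2)-G(x_1,y_1)+G(x_2,y_1)-G(x_2,y_2)\le m_G\|x_1-x_2\|_{V_G}^{p-1}\|y_1-y_2\|_{V_G}.$$

**A(H):** Each $H_i\colon V_{H_i}\to\mathbb R$ is locally Lipschitz and, for some $m_{H_i}\ge0$,
$$H_i^0(x;y-x)+H_i^0(y;x-y)\le m_{H_i}\|x-y\|_{V_{H_i}}^p\qquad(x,y\in V_{H_i}).$$

**A(const.):** $\displaystyle m:=m_F-m_G\|\Phi\|^p-\sum_{i=1}^k a_im_{H_i}\|\Psi_i\|^p>0.$

These conditions follow from those of [13]. There, in addition, $V$ is a Hilbert space, $\Phi$ and $\Psi_i$ are compact, $F$ is strongly monotone on all of $V$, and $\partial H_i$ has linear growth. For the Moreau–Yosida results, [13] also assumes that $G$ is jointly continuous.

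For $u,v\in C$ put
$$f(u,v)=\langle F(u)-\varphi,v-u\rangle+G(\Phi u,\Phi v)-G(\Phi u,\Phi u)+\sum_{i=1}^k a_iH_i^0(\Psi_iu;\Psi_iv-\Psi_iu).$$
The inequality studied in [13] is the following.

**Problem 2.1.** *Find $u^*\in C$ such that $f(u^*,v)\ge0$ for all $v\in C$.*

**Lemma 2.1.** *Each $f(u,\cdot)$ is convex and continuous, and $f(u,u)=0$. For $u,v\in C$ and $t\in[0,1]$,*
$$f(u,u+t(v-u))\le t\,f(u,v),\tag{1}$$
$$f(u,v)+f(v,u)\le-m\|u-v\|^p.\tag{2}$$

*Proof.* Every term of $f$ is convex and continuous in $v$, and $f(u,u)=0$. This gives (1). In $f(u,v)+f(v,u)$ the $\varphi$-terms cancel. By A(F), A(G) and A(H), the $F$-terms, $G$-terms and $H_i$-terms are at most $\|u-v\|^p$ times $-m_F$, $m_G\|\Phi\|^p$ and $a_im_{H_i}\|\Psi_i\|^p$, respectively. Here A(G) is applied with $x_1=y_1=\Phi u$ and $x_2=y_2=\Phi v$. Adding gives (2). □

Once a solution is given, as it is in [13, Theorems 4.1 and 4.2], Lemma 2.1 is all that the error bounds need. The rest of this section proves that a solution exists.

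**Lemma 2.2.** (a) *For each $u\in C$ there is $\delta>0$ such that $f(u,v)\ge-1-\|v-u\|/\delta$ for all $v\in C$.*

(b) *Each $f(\cdot,v)$ is upper semicontinuous on $C$.*

*Proof.* (a) Choose $\delta$ so that $f(u,w)\ge-1$ for $w\in C$ with $\|w-u\|\le\delta$. Apply (1) with $t=\delta/(\delta+\|v-u\|)$.

(b) The $F$-term is continuous and the $H_i$-terms are upper semicontinuous. By A(G),
$$G(\Phi w,\Phi v)-G(\Phi w,\Phi w)\le G(\Phi u,\Phi v)-G(\Phi u,\Phi w)+m_G\|\Phi\|^p\|w-u\|^{p-1}\|w-v\|.$$
As $w\to u$ in $C$, the right side tends to $G(\Phi u,\Phi v)-G(\Phi u,\Phi u)$. □

The next proof follows the standard scheme for monotone bifunctions [3] and ends with Minty's argument [11]. Its finite-dimensional step uses the function that Brown and von Neumann [4] introduced for symmetric games.

**Theorem 2.1.** *Under the standing assumptions, Problem 2.1 has exactly one solution.*

*Proof.* Uniqueness is immediate from (2). For existence, put
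$$g(v,u)=f(v,u)+\tfrac m2\|u-v\|^p,\qquad K_v=\{u\in C: g(v,u)\le0\}\quad(v\in C).$$
Each $K_v$ is closed and convex. It is bounded by Lemma 2.2(a), since $p>1$. Hence it is weakly compact.

Given $v_1,\dots,v_n\in C$, let $A$ be the matrix with entries $g(v_i,v_j)$. By (2), all entries of $A+A^\top$ are nonpositive, so $y^\top Ay\le0$ whenever $y\ge0$. Let $\lambda$ minimize the $C^1$ function $|(A\lambda)^+|^2$ over the probability simplex, where $|\cdot|$ is the Euclidean norm and the positive part is taken coordinatewise. Put $y=(A\lambda)^+$. If $y\ne0$, then $\mu=y/\sum_i y_i$ lies in the simplex, and the derivative at $\lambda$ in the direction $\mu-\lambda$ is
$$2y^\top A(\mu-\lambda)\le-2|y|^2<0,$$
contradicting minimality. Thus $A\lambda\le0$. By convexity, $u=\sum_j\lambda_jv_j$ satisfies $g(v_i,u)\le(A\lambda)_i\le0$ for every $i$.

The sets $K_v$ therefore have the finite intersection property, so they have a common point $u^*$. In particular, $f(w,u^*)\le0$ for all $w\in C$. For $v\in C$, $t\in(0,1]$ and $w=(1-t)u^*+tv$,
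$$0=f(w,w)\le(1-t)f(w,u^*)+tf(w,v)\le tf(w,v).$$
Divide by $t$ and let $t\to0^+$. Lemma 2.2(b) yields $f(u^*,v)\ge0$. □

## 3. Regularized gap functions

**Definition 3.1.** A *gap function* for Problem 2.1 is a function $C\to[0,\infty)$ that vanishes exactly at the solutions.

For $\kappa,\rho>0$ and $u\in C$, the Fukushima and Moreau–Yosida functions of [13] are
$$\mathcal D_\kappa(u)=\sup_{v\in C}\Big\{-f(u,v)-\frac\kappa p\|u-v\|^p\Big\},\qquad \mathcal M_{\kappa,\rho}(u)=\inf_{z\in C}\big\{\mathcal D_\kappa(z)+\rho\|u-z\|^p\big\}.$$
With $q=p/(p-1)$, set
$$c=\max_{0\le t\le1}\Big(mt-\frac\kappa p\,t^p\Big),\qquad \theta=\big(c^{1-q}+\rho^{1-q}\big)^{1-p}.$$
Explicitly, $c=m-\kappa/p$ if $\kappa\le m$, and $c=\frac mq(m/\kappa)^{q-1}$ if $\kappa\ge m$. Both $c$ and $\theta$ are therefore positive.

**Theorem 3.1.** *Under the standing assumptions, let $u^*$ solve Problem 2.1 and let $\kappa,\rho>0$. Then $\mathcal D_\kappa(u^*)=0$ and, for all $u\in C$,*
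$$c\,\|u-u^*\|^p\le\mathcal D_\kappa(u),\tag{3}$$
$$\theta\,\|u-u^*\|^p\le\mathcal M_{\kappa,\rho}(u)\le\rho\,\|u-u^*\|^p.\tag{4}$$

*Proof.* Since $f(u^*,u)\ge0$, inequality (2) gives $-f(u,u^*)\ge m\|u-u^*\|^p$. Take $v=u+t(u^*-u)$ with $t\in[0,1]$ in the supremum. By (1),
$$\mathcal D_\kappa(u)\ge-t\,f(u,u^*)-\frac\kappa p\,t^p\|u-u^*\|^p\ge\Big(mt-\frac\kappa p\,t^p\Big)\|u-u^*\|^p.$$
This proves (3). At $u=u^*$ every term of the supremum is nonpositive, so $\mathcal D_\kappa(u^*)=0$. The choice $z=u^*$ then gives the upper bound in (4).

For any $z\in C$, the triangle inequality, Hölder's inequality and (3) give
$$\theta\|u-u^*\|^p\le\theta\big(\|z-u^*\|+\|u-z\|\big)^p\le c\|z-u^*\|^p+\rho\|u-z\|^p\le\mathcal D_\kappa(z)+\rho\|u-z\|^p.$$
Taking the infimum over $z$ gives the lower bound in (4). □

**Corollary 3.1.** *Under the standing assumptions, $\mathcal D_\kappa$ and $\mathcal M_{\kappa,\rho}$ are gap functions for Problem 2.1 for all $\kappa,\rho>0$.*

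*Proof.* A solution $u^*$ exists by Theorem 2.1. By Theorem 3.1, both functions vanish at $u^*$ and are positive elsewhere. They are finite by Lemma 2.2(a) and (4), respectively. □

**Remark 3.1.** Corollary 3.1 contains [13, Theorems 3.1 and 3.2]. No semicontinuity of $\mathcal D_\kappa$ is used, so neither [13, Lemma 3.1] nor the joint continuity of $G$ is needed. Unlike the proofs in [13], this one uses the existence of a solution, which the error bounds require in any case.

## 4. Applications to global error bounds

**Theorem 4.1.** *Under the standing assumptions, let $u^*$ be the solution of Problem 2.1. For all $\kappa,\rho>0$ and $u\in C$,*
$$\|u-u^*\|\le\Big(\frac{\mathcal D_\kappa(u)}{c}\Big)^{1/p},\qquad \|u-u^*\|\le\Big(\frac{\mathcal M_{\kappa,\rho}(u)}{\theta}\Big)^{1/p}.\tag{5}$$
*In particular, if $m-\kappa/p>0$, then*
$$\|u-u^*\|\le\Big(\frac{\mathcal D_\kappa(u)}{m-\kappa/p}\Big)^{1/p},\qquad \|u-u^*\|\le\Big(\frac{2^{p-1}\mathcal M_{\kappa,\rho}(u)}{\min\{m-\kappa/p,\ \rho\}}\Big)^{1/p}.\tag{6}$$

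*Proof.* The bounds (5) restate (3) and (4). For (6), note that $c\ge m-\kappa/p$, by taking $t=1$, and that
$$\theta\ge\big(2\min\{c,\rho\}^{1-q}\big)^{1-p}=2^{1-p}\min\{c,\rho\}.\qquad\square$$

**Remark 4.1.** The bounds (6) are exactly [13, Theorems 4.1 and 4.2]. For the first of them, taken in isolation, the case $t=1$ of our computation is the classical one-point test that [13] also uses, and we claim no simpler idea for that step. The simplification concerns the results as a whole. Allowing $t<1$ makes the estimate valid for every $\kappa$, and this is what lets it replace the separate proofs of the gap properties.

The constants in (5) cannot be improved under our assumptions.

**Example 4.1.** Let $p\ge2$, $m>0$, $V=\mathbb R$, $C=[0,\infty)$ and $F(u)=m|u|^{p-2}u$. Let $\varphi$, $G$, $H_i$, $\Phi$ and $\Psi_i$ be zero. Since $u^{p-1}-v^{p-1}\ge(u-v)^{p-1}$ for $u\ge v\ge0$, the assumptions hold with $m_F=m$, and $u^*=0$. For $u>0$, writing $v=(1-t)u$ gives
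$$\mathcal D_\kappa(u)=u^p\sup_{t\le1}\Big(mt-\frac\kappa p|t|^p\Big)=c\,u^p.$$
The point $z=u\,c^{1-q}/(c^{1-q}+\rho^{1-q})$ satisfies $cz^p+\rho(u-z)^p=\theta u^p$, so $\mathcal M_{\kappa,\rho}(u)=\theta u^p$ by (4). Both bounds in (5) are thus equalities, for all $\kappa$ and $\rho$. For $p=2$ the example also satisfies the stronger hypotheses of [13].

**Remark 4.2.** The example covers every nontrivial exponent. Cutting a segment $[u,v]\subset C$ into $n$ equal parts and applying A(F) to each gives
$$\langle F(v)-F(u),v-u\rangle\ge m_F\,n^{2-p}\|v-u\|^p\qquad(n\ge1).$$
For $1<p<2$ this forces $C$ to be a single point.

## 5. Conclusions

Under the assumptions of Section 2, the gap properties and the global error bounds of [13] all follow from Theorem 3.1. Its proof uses only convexity (1), strong monotonicity (2), and the triangle and Hölder inequalities. It applies to all $\kappa,\rho>0$, and its constants are optimal under these assumptions for $p\ge2$. With Theorem 2.1, the argument is independent of earlier well-posedness results.

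## References

[1] Alshahrani, M., (2026), A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems, arXiv:2606.22869.

[2] Auslender, A., (1976), Optimisation: Méthodes Numériques, Masson, Paris.

[3] Blum, E. and Oettli, W., (1994), From optimization and variational inequalities to equilibrium problems, Math. Student, 63, 123–145.

[4] Brown, G. W. and von Neumann, J., (1950), Solutions of games by differential equations, in: Contributions to the Theory of Games I, Ann. of Math. Studies 24, Princeton University Press, 73–79.

[5] Clarke, F. H., (1983), Optimization and Nonsmooth Analysis, Wiley, New York.

[6] Fukushima, M., (1992), Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program., 53, 99–110.

[7] Han, W. and Nashed, M. Z., (2023), On variational–hemivariational inequalities in Banach spaces, Commun. Nonlinear Sci. Numer. Simul., 124, 107309.

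[8] Huang, L. R. and Ng, K. F., (2005), Equivalent optimization formulations and error bounds for variational inequality problems, J. Optim. Theory Appl., 125, 299–314.

[9] Hung, N. V., Migórski, S., Tam, V. M. and Zeng, S. D., (2020), Gap functions and error bounds for variational–hemivariational inequalities, Acta Appl. Math., 169, 691–709.

[10] Mastroeni, G., (2003), Gap functions for equilibrium problems, J. Global Optim., 27, 411–426.

[11] Minty, G. J., (1962), Monotone (nonlinear) operators in Hilbert space, Duke Math. J., 29, 341–346.

[12] Tam, V. M. and Chen, J.-S., (2024), On the D-gap functions for variational-hemivariational inequalities with an application to contact mechanics, Pacific J. Optim., DOI: 10.61208/pjo-2023-033.

[13] Tam, V. M., Cuong, N. D., Hien, N. N. and Hieu, D. H., (2025), Regularized gap functions for $p$-strongly monotone variational-hemivariational inequalities and applications to global error bounds, TWMS J. App. and Eng. Math., 15(6), 1448–1459.

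[14] Yamashita, N. and Fukushima, M., (1997), Equivalent unconstrained minimization and global error bounds for variational inequality problems, SIAM J. Control Optim., 35, 273–284.
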